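\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\Point}{\mathsf{Point}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Body}{\mathsf{Body}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Proximal Sampling from Semi-smooth Potentials\\ with Quasi-polylogarithmic Dimension Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a density $e^{-f}$ on $\R^d$ whose potential may be non-convex and has only an $\alpha$-H\"older gradient, with $\alpha<1$. Under a Poincar\'e inequality, the query bound of Liang and Chen for the proximal sampler contains a factor $d$, which later work reduced to $d^{\alpha/(1+\alpha)}$. We reduce it to $\exp(O((\log\log d)^3/(1-\alpha)))$ for inverse-polynomial error in R\'enyi divergence and polynomially bounded problem parameters. Known lower bounds exclude a factor of this order for Lipschitz gradients. The gain comes from a recursive restricted Gaussian oracle in which only $O((\log\log d)^2/(1-\alpha))$ levels are evaluated routinely, while deeper levels enter through rare random corrections. The same oracle handles sums of semi-smooth and smooth potentials, with a factor $d^\nu$ for any $\nu>0$ and polylogarithmic dependence on the accuracy.
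\end{abstract}

\section{Introduction}

Generating a sample from a density proportional to $e^{-f}$ is a basic task in statistics and scientific computing. Its cost is usually measured by the number of gradient queries, and the central issue is how this number grows with the dimension $d$.

For well-conditioned potentials with Lipschitz gradient the growth is now nearly determined. OpenAI \cite{OAI} showed that $d^{o(1)}$ queries suffice, and Guo et al.\ \cite{Guo} extended this to non-convex potentials under functional inequalities. Zou and Wang \cite{ZW} proved that the complexity is $\exp((\log d)^{1/2+o(1)})$.

This paper concerns semi-smooth potentials, which satisfy $\|f'(u)-f'(v)\|\le L_\alpha\|u-v\|^\alpha$. Write $L=L_\alpha^{2/(1+\alpha)}$, let $C_{\rm PI}$ be the Poincar\'e constant of the target, and let $R_0$ be the initial R\'enyi divergence. The main theorem of Liang and Chen \cite[Theorem 3.5]{LC} gives the query bound $\tilde O(C_{\rm PI}LR_0\,d)$. Fan, Yuan and Chen \cite{FYC} replaced the last factor by $d^{\alpha/(1+\alpha)}$, and to our knowledge this is the best published bound for $0<\alpha<1$. Both works use the alternating sampling framework (ASF) of \cite{LST}, and in both the power of $d$ comes from implementing its restricted Gaussian oracle (RGO).

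The subpolynomial samplers for smooth potentials are recursions in which each level multiplies the error by a small constant. With a H\"older gradient, a level instead turns an error $\varrho$ into about $\varrho^\alpha$. This map brings an error of size $\sqrt d$ down to constant size in $O(\log\log d/(1-\alpha))$ steps, but it does not contract small errors. We therefore use a shallow recursion only to locate the answer of a deep one, up to a small dimension-free error. Two Gaussians with close means can be coupled so that they usually coincide. Hence the deep answer is needed only with small probability, and the resulting branching process is subcritical.

We make three contributions. i) We give an RGO that uses only subgradients and is accurate in R\'enyi divergence. ii) For $\alpha<1$, we replace the factor $d^{\alpha/(1+\alpha)}$ by $\ell^{O((\log\log d)^2/(1-\alpha))}$, where $\ell$ is logarithmic in the dimension, the inverse accuracy and the other problem parameters (Theorem~\ref{thm:main}). iii) For sums of semi-smooth functions with arbitrary exponents in $[0,1]$, we obtain the factor $d^\nu\ell^{O_\nu(1)}$ for every $\nu>0$ (Theorem~\ref{thm:comp}). Table~\ref{tab} compares the bounds.

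\begin{table}[H]
\centering
\caption{Query bounds under a Poincar\'e inequality, divided by $(1+C_{\rm PI}L)(1+R_0)$. The R\'enyi order is fixed and $\ell$ is as in \eqref{eq:ell}. The quantities $C_{\rm PI}L$ and $R_0$ may themselves depend on $d$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Factor & Potential & Metric\\ \hline
\cite{LC} & $d\,\ell^{O(1)}$ & semi-smooth & R\'enyi\\ \hline
\cite{FYC,CCDR} & $d^{\alpha/(1+\alpha)}\ell^{O(1)}$ & semi-smooth & TV, $\chi^2$\\ \hline
\cite{ZW} & $\exp(O(\sqrt{\ell\log\ell}))$ & smooth only & TV\\ \hline
Theorem \ref{thm:main} & $\ell^{O((\log\log d)^2/(1-\alpha))}$ & semi-smooth, $\alpha<1$ & R\'enyi\\ \hline
Theorem \ref{thm:comp} & $d^\nu\ell^{O_\nu(1)}$, any $\nu>0$ & composite, $\alpha_i\in[0,1]$ & R\'enyi\\ \hline
\end{tabular}
\end{table}

\noindent{\bf Related works:}
Langevin Monte Carlo for weakly smooth potentials is analyzed in \cite{CDJB,CELSZ}, with polynomial dependence on the dimension and the accuracy. For $\alpha=0$ the bounds of \cite{FYC,CCDR} have no power of $d$, and we do not improve them. For $\alpha=1$, bounds polylogarithmic in the accuracy were obtained with $d^{1/2}$ in \cite{FYC,AC} and with $d^{1/5}$ in \cite{CCLZ}. Zhou and Suzuki \cite{ZS} proved the first superpolylogarithmic lower bound for $\alpha=1$, and \cite{ZW} raised it to $\exp(c\sqrt{\log d/\log\log d})$.

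We borrow several ideas from \cite{OAI}: recursing on conditional means observed in Gaussian noise, using flows to make that noise Gaussian, solving the flows by high-order interpolation with dimension-free derivative bounds, and removing the noise scale by scale. Circuits with bounds uniform in the order, and independent re-estimation of their centers, appear in \cite{ZW}. Lemmas~\ref{lem:reg} and~\ref{lem:flow} and Proposition~\ref{prop:circ} are our versions of these tools. We prove them in full because the existing statements require a Lipschitz gradient. Correcting a Gaussian by bounded unbiased estimates is in the spirit of \cite{CCDR,CCLZ}, and computing an expensive correction only rarely is familiar from unbiased multilevel estimation \cite{RG}. The new steps are a correction that moves the sample by a dimension-free distance (Lemma~\ref{lem:shift}), and its recursive use together with a H\"older stability estimate (Lemmas~\ref{lem:depth} and~\ref{lem:stab}).

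\section{Problem formulation and background}

The target is $\pi\propto e^{-f}$, with $f:\R^d\to\R$ locally Lipschitz. A query at $x$ returns $f'(x)$, where $f'$ is a Borel map that equals $\nabla f$ almost everywhere and satisfies
\begin{equation}\label{eq:semi}
\|f'(u)-f'(v)\|\le\sum_{i=1}^nL_{\alpha_i}\|u-v\|^{\alpha_i}\qquad\forall u,v\in\R^d,
\end{equation}
with $\alpha_i\in[0,1]$. This covers the subgradient oracle of \cite{LC}. Put
\[
\alpha=\max_i\alpha_i,\qquad L=\Big(\sum_iL_{\alpha_i}^{1/(1+\alpha_i)}\Big)^2 .
\]
The numbers $L_{\alpha_i}^{1/(1+\alpha_i)}/\sqrt L$ sum to one, so \eqref{eq:semi} implies
\begin{equation}\label{eq:mod}
\|f'(u)-f'(v)\|\le\sqrt L\,\big(1+\sqrt L\|u-v\|\big)^\alpha .
\end{equation}
Only \eqref{eq:mod} is used below. The letters $c,C$ denote positive universal constants. For $d<16$, read $\log\log d$ as $1$. We write $\N(v,s^2)$ for the Gaussian law with mean $v$ and covariance $s^2I$.

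\begin{algorithm}[H]
\caption{One iteration of the ASF \cite{LST}}\label{alg:asf}
\begin{enumerate}
\item Draw $y_k\sim\N(x_k,\eta)$.
\item Draw $x_{k+1}$ from $\pi^{X|Y}(x\mid y_k)\propto\exp(-f(x)-\|x-y_k\|^2/(2\eta))$.
\end{enumerate}
\end{algorithm}

Step 2 is the RGO. We measure errors by the R\'enyi divergence $R_q(\rho\|\nu)=\frac1{q-1}\log\int(d\rho/d\nu)^qd\nu$. It is nondecreasing in $q$, $R_1$ is the KL divergence, and $R_2=\log(1+\chi^2)$. We use two standard rules \cite{Mir}, where $P,P'$ are Markov kernels:
\begin{align}
R_q(\rho P\|\nu P')&\le R_q(\rho\|\nu)+\sup_yR_q(P(y,\cdot)\|P'(y,\cdot)),&&q\ge1,\label{eq:compose}\\
R_q(\rho\|\nu)&\le\tfrac32R_{2q}(\rho\|\mu)+R_{2q}(\mu\|\nu),&&q\ge2.\label{eq:tri}
\end{align}
The Poincar\'e inequality (PI) is $\operatorname{Var}_\pi\psi\le C_{\rm PI}\E_\pi\|\nabla\psi\|^2$. The log-Sobolev inequality (LSI) is $\operatorname{Ent}_\pi\psi^2\le2C_{\rm LSI}\E_\pi\|\nabla\psi\|^2$. We need the contraction of step 1 alone.

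\begin{theorem}[forward step in the proofs of {\cite[Theorems 3 and 4]{CCSW}}]\label{thm:fwd}
Let $R(t)=R_q(\rho*\N(0,t)\,\|\,\pi*\N(0,t))$, with $R(0)<\infty$. Under LSI and for $q\ge1$,
\[
R(\eta)\le(1+\eta/C_{\rm LSI})^{-1/q}R(0).
\]
Under PI and for $q\ge2$,
\[
e^{R(\eta)}-1\le(1+\eta/C_{\rm PI})^{-2/q}(e^{R(0)}-1).
\]
\end{theorem}

These are the integrated forms of $R'\le-R/(q(C_{\rm LSI}+t))$ and $R'\le-2(1-e^{-R})/(q(C_{\rm PI}+t))$, which \cite{CCSW} derives from inequalities of \cite{VW}.

Section~\ref{sec:semi} constructs the RGO and proves the main theorem. Section~\ref{sec:comp} treats composite potentials and LSI. Appendix~\ref{app:tech} contains three auxiliary lemmas, and Appendix~\ref{app:proofs} contains the proofs not given in the text.

\section{Proximal sampling for semi-smooth potentials}\label{sec:semi}

The construction has two free parameters, a real $\ell\ge2+\log d$ and an integer $m\ge40$. Set
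\begin{equation}\label{eq:par}
D=\lceil C_1m^2\ell\rceil,\quad p=D^2,\quad\Lambda=p^{C_0},\quad\lambda=\Lambda^{-m},\quad\delta=\lambda^3,\quad Q=4\sqrt{dp},\quad\eta=\frac{(c_0\delta)^2}{L}.
\end{equation}
The universal constant $c_0$ is fixed in Lemma~\ref{lem:norm}, and the universal integer $C_0\ge2$ in Proposition~\ref{prop:circ}. The universal constant $C_1$ is chosen last and large. In particular $p$ is as large as we need, $e^{-p}\le\delta/d$, and $e^{-D/3}\le\delta^3e^{-\ell}$.

\subsection{Normalization}

\begin{lemma}\label{lem:norm}
Given $y$, at most $C\log(2+\|f'(y)\|/\sqrt L)$ queries produce a point $z_*$ and a Lipschitz function $g$ with the following properties. An almost-everywhere gradient $F$ of $g$ can be evaluated with one query, and
\begin{equation}\label{eq:F}
\|F(u)\|\le Q,\qquad\|F(u)-F(v)\|\le\delta(1+\|u-v\|)^\alpha\qquad\forall u,v.
\end{equation}
If $X$ has density proportional to $e^{-g(x)-\|x\|^2/2}$, then the law $\rho$ of $z_*+\sqrt\eta X$ satisfies $R_{2\ell}(\rho\|\pi^{X|Y}(\cdot\mid y))\le Ce^{-p/4}$.
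\end{lemma}

We now work with $g$. Put $V_0=g$. For $0<t\le1$, $0\le t'<t$ and a standard Gaussian $Z$, define
\[
V_t(y)=-\log\E e^{-g(y+\sqrt tZ)},\qquad M_t=\nabla V_t,\qquad P_{t,t'}(y,dz)=e^{V_t(y)-V_{t'}(z)}\N(y,t-t')(dz).
\]
The kernels $P_{t,t'}$ are the transitions of a Doob transform of Brownian motion. Thus they compose, and the bridges of the process are Brownian. Our task is to sample from $P_{1,0}(0,\cdot)$. Note that $M_t(y)=\int F\,dP_{t,0}(y,\cdot)$, so $\|M_t\|\le Q$.

A symmetric tensor $T$ of order $k\ge2$ defines a map $(\R^d)^{\otimes j}\to(\R^d)^{\otimes(k-j)}$ for each $1\le j\le k-1$. Let $\|T\|_\star$ be the largest of their operator norms.

\begin{lemma}\label{lem:reg}
For all $y$, $0<t\le1$ and $k\ge2$, we have $\|\nabla^kV_t(y)\|_\star\le\delta\,C^kk!\,t^{-(k-1)/2}$.
\end{lemma}

\subsection{Flows and circuits}

Fix $y$ and $t=r^2\in(0,1]$. For $a\in[0,\frac12]$ let
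\[
T_k(a,x)=r^{k-1}(\nabla^kV_{t(1-a^2)})(y+rax),\qquad\phi=T_1,\qquad H=T_2,
\]
and let $\nu_a$ be the law on $\R^d\times\R^d$ with density proportional to
\[
\exp\big(-\tfrac12\|x\|^2-\tfrac12\|w\|^2-V_{t(1-a^2)}(y+rax)\big).
\]
The adjoints of the gradients in $L^2(\nu_a)$ are $\nabla_x^*S=-\operatorname{div}_xS+S\cdot(x+ra\phi)$ and $\nabla_w^*S=-\operatorname{div}_wS+S\cdot w$. For $\beta\in\R$, consider the flow in the time variable $a$ given by
\begin{equation}\label{eq:flow}
\dot X=-r\phi+\beta HW,\qquad\dot W=-\beta\nabla_x^*H .
\end{equation}
Let $\D_\beta$ denote the total derivative along this flow.

\begin{lemma}\label{lem:flow}
Let $|\beta|\le1/\delta$. The flow exists on $[0,\frac12]$ and carries $\nu_a$ to $\nu_{a'}$. Moreover,
\begin{equation}\label{eq:Dphi}
\D_\beta\phi=\nabla_x^*H+\beta aH^2w,
\end{equation}
and $\|\D_\beta^j\psi\|_{L^2(\nu_a)}\le(Cj)^{Cj}Q$ for all $j\ge1$ and $\psi\in\{x,w,\phi\}$.
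\end{lemma}

Start the flow from a standard Gaussian pair $(Z,W)\sim\nu_0$. Then $y+\frac r2X_{1/2}\sim P_{t,3t/4}(y,\cdot)$, and $W_{1/2}$ is standard Gaussian. For $\beta=-1/\sigma$, equations \eqref{eq:flow} and \eqref{eq:Dphi} give $\frac d{da}(\sigma W_a-\phi)=\frac a\sigma H^2W_a$. Since $\phi(0,\cdot)=M_t(y)$, it follows that
\begin{equation}\label{eq:center}
M_t(y)+\sigma W_{1/2}=\sigma W+\phi(\tfrac12,X_{1/2})+\frac1\sigma\int_0^{1/2}aH^2W_a\,da .
\end{equation}
The right side is therefore an exact Gaussian observation of $M_t(y)$. We discretize it as follows.

\begin{definition}
A \emph{circuit} at time $t=r^2$ with inputs $(y,x,w)$ is a list of at most $\Lambda$ gates
\[
G_i=M_{t(1-a_i^2-a_i'^2)}\Big(y+r\Big(a_ix+a_i'w+\sum_{k<i}c_{ik}G_k\Big)\Big).
\]
The scalars satisfy $a_i\in[0,\frac12]$, $a_i'\in[0,\frac1p]$ and $\sum_k|c_{ik}|\le\Lambda/\lambda$. They do not depend on $g$ or on the inputs.
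\end{definition}

Since $\delta\Lambda/\lambda\le\lambda$, Lemma~\ref{lem:reg} and induction on $i$ show that every gate is $C\delta$-Lipschitz in $(x,w)$.

\begin{proposition}\label{prop:circ}
The following circuits and weights can be constructed without queries. The bounds hold for every $y$, with inputs $(x,w)=(Z,W)$.

(a) There is a \emph{transport circuit}, not using $w$, with weights $\sum_i|b_i|\le\Lambda$, such that $\hat X=Z+\sum_ib_iG_i$ satisfies $\|\hat X-X_{1/2}\|_{L^2}\le e^{-3p}$ for the flow with $\beta=0$. The difference $\hat X-X_{1/2}$ is $C\Lambda\delta$-Lipschitz in $Z$.

(b) For $\lambda\le\sigma\le Q$ there is a \emph{centering circuit}, whose last gate has $(a_i,a_i')=(\frac12,0)$, with weights $\sum_i|b_i|\le\Lambda\lambda/\sigma$, such that for the flow with $\beta=-1/\sigma$,
\[
\Big\|\sigma W+G_{\rm last}+\sum_ib_iG_i-M_t(y)-\sigma W_{1/2}\Big\|_{L^2}\le e^{-3p}.
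\]
\end{proposition}

\subsection{The algorithm}

The next rule shifts the mean of a Gaussian. It seldom looks at the shift, and it moves the sample by a distance that has no power of $d$.

\begin{lemma}\label{lem:shift}
For $\vartheta\in(0,1]$ there is a randomized rule $\Shift_\vartheta(\xi;h_1,\dots,h_p)\in\R^d$ with the following properties.

(a) It tosses an independent coin with heads probability $\vartheta$. On tails it returns $\xi$ without reading the $h_i$.

(b) Its output is always within $8\sqrt p$ of $\xi$.

(c) Let $\xi\sim\N(0,1)$, and let the $h_i$ be i.i.d., independent of $\xi$, with $\|h_i\|\le\vartheta/p$. Then the output is within $Ce^{-p}$ of $\N(\E h_1,1)$ in total variation (TV).
\end{lemma}

\begin{proof}
On heads, project each $h_i$ onto the ball of radius $\vartheta/p$. Let $\mathcal E$ be their span, and let $\xi_{\mathcal E}$ be the projection of $\xi$ onto $\mathcal E$. On $\mathcal E\times\mathcal E$, with its standard Gaussian measure $\gamma$, define
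\[
\Psi(x,x')=\operatorname{Re}\sum_{k=1}^p\frac1{k!}\prod_{j=1}^k\big(\inner x{h_j}+\mathrm i\inner{x'}{h_j}\big).
\]
The law of $x+\mathrm ix'$ is invariant under multiplication by unit complex numbers, so $\int\Psi\,d\gamma=0$. Also $|\Psi|/\vartheta\le e^{\|(x,x')\|/p}-1$. Hence $\|\Psi/\vartheta\|_{L^2(\gamma)}\le1$, and $|\Psi|/\vartheta\le\frac12$ on the ball $\mathcal B$ of radius $4\sqrt p$.

If $\|\xi_{\mathcal E}\|>4\sqrt p$, return $\xi$. Otherwise draw $(x,x')$ by rejection from the law proportional to $1_{\mathcal B}(1+\Psi/\vartheta)\gamma$, and return $\xi-\xi_{\mathcal E}+x$. This gives (a) and (b).

We have $\gamma(\mathcal B^c)\le e^{-3p}$, because the dimension is at most $2p$. By Cauchy--Schwarz, the signed measure $(1+\Psi/\vartheta)\gamma$, which has mass one, has variation at most $2e^{-3p/2}$ outside $\mathcal B$. Now mix heads and tails. Given the $h_i$, the law of the output is within $Ce^{-p}$ in variation of the signed measure with density $1+\E_{x'}\Psi(x,x')$ with respect to $\N(0,1)$. Averaging over the $h_i$, with $h=\E h_1$, turns this density into
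\[
\sum_{k=0}^p\frac1{k!}\E_{x'}\big(\inner xh+\mathrm i\inner{x'}h\big)^k .
\]
This is the Hermite expansion of $e^{\inner xh-\|h\|^2/2}$ up to degree $p$. The remainder has squared $L^2$ norm $\sum_{k>p}\|h\|^{2k}/k!\le e^{-2p}$.
\end{proof}

The gates cannot be evaluated exactly, so we keep them symbolic. An \emph{expression} is a finite formal sum $u=z+\sum_ic_i[t_i,u_i]$. Here $z\in\R^d$ is a stored vector, and each \emph{term} $[t_i,u_i]$ consists of a time and a previously formed expression. The \emph{value} of $u$ is $\bar u=z+\sum_ic_iM_{t_i}(\bar u_i)$. Terms with coefficient zero are dropped. The \emph{shape} of $u$ is all its data except the stored vectors. The \emph{distance} between two expressions of the same shape is the largest distance between corresponding stored vectors, nested ones included.

In Algorithm~\ref{alg:rec}, $\Point(u,\varsigma)$ aims at the law $\N(\bar u,\varsigma^2)$, and $\Mean(t,u,s)$ aims at $\N(M_t(\bar u),s^2)$. A \emph{call} is an invocation of $\Mean$. It is either \emph{inner} or \emph{outer}, and its children are the calls made by its body. Set
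\[
s_0=\Lambda^{10}\lambda,\qquad J=30p,\qquad\Delta=\Lambda^2\delta,\qquad\vartheta=\begin{cases}\Lambda^{-29}&\text{for an inner call},\\ \Lambda^{-3}&\text{for an outer call},\end{cases}\qquad\tau=\frac{\Lambda\Delta}{\vartheta}.
\]
Each occurrence of $\xi$ or $W_j$ is a separate standard Gaussian vector, called a \emph{seed}. The tree of potential calls, with its shapes, times and noise levels, is deterministic. All seeds and coins on this tree are independent. Each is generated when first needed and then stored.

\begin{algorithm}[H]
\caption{Recursive Gaussian observations}\label{alg:rec}
\smallskip
\noindent$\Point(u,\varsigma)$, for $u=z+\sum_ic_i[t_i,u_i]$:
\begin{enumerate}
\item For each $i$, let $A_i$ be the average of $\Lambda^{25}$ inner calls $\Mean(t_i,u_i,s_0)$.
\item Return $z+\sum_ic_iA_i+(\varsigma^2-\Lambda^{-25}s_0^2\sum_ic_i^2)^{1/2}\xi$.
\end{enumerate}
\noindent$\Body(t,u,s)$:
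\begin{enumerate}
\item Put $\sigma=s/\Lambda$, $s^+=\min\{Q,s\sqrt{s/\lambda}\}$, $t_j=(3/4)^jt$ and $u_0=u$.
\item For $j=0,\dots,J-1$, draw $Y_j=\Point(u_j,\sqrt{t_j}/2)$ and $W_j$. Take the centering circuit for $(t_j,\sigma)$, with weights $b_{ji}$, on the formal inputs $(u_j,\,2(Y_j-u_j)/\sqrt{t_j},\,W_j)$. Its gates become terms $[t_{ji},u_{ji}]$, where
\begin{equation}\label{eq:uji}
u_{ji}=(1-2a_i)u_j+2a_iY_j+\sqrt{t_j}\Big(a_i'W_j+\sum_{k<i}c_{ik}[t_{jk},u_{jk}]\Big).
\end{equation}
Make the outer calls $O_{ji}=\Mean(t_{ji},u_{ji},s^+)$. Let $u_{j+1}$ be the argument of the last gate.
\item Draw $X_0,\dots,X_p$ by separate runs of $\Point(u_J,\sqrt{t_J})$, and query $F$ at these points. With $h_i=(F(X_i)-F(X_0))/(\Lambda\delta)$, put $S_0=F(X_0)+\Lambda\delta\,\Shift_1(\xi;h_1,\dots,h_p)$.
\item Return $S_0+\sum_j(\sigma W_j+\sum_ib_{ji}O_{ji})+\tilde s\xi$, where $\tilde s^2=s^2-\tau^2-\Lambda^2\delta^2-J\sigma^2-(s^+)^2\sum_{j,i}b_{ji}^2$.
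\end{enumerate}
\noindent$\Mean(t,u,s)$:
\begin{enumerate}
\item Compute the sketch $\hat S$ of order $K$ of $\Body(t,u,s)$, as defined below.
\item Return $\hat S+\tau\,\Shift_\vartheta(\xi;h,\dots,h)$, where $h=(S-\hat S)/\tau$ and $S=\Body(t,u,s)$. The body $S$ is executed only on heads. At depth $D$ the coin is set to tails.
\end{enumerate}
\end{algorithm}

\emph{Sketches} use the same seeds as the procedures that they imitate. The sketch of order $0$ of a call is the vector $0$. For $k\ge1$, the sketch of order $k$ of a body is obtained by running it with $\Shift_1(\xi;\cdot)$ replaced by $\xi$, and with every child replaced by its sketch of order $k-1$. Adding $\tau\xi$ gives the sketch of order $k$ of the call. The order $K\le D$ is chosen in Lemma~\ref{lem:depth}. The calls made directly by $\Point$ in the following algorithm have depth one.

\begin{algorithm}[H]
\caption{RGO}\label{alg:rgo}
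\begin{enumerate}
\item Compute $z_*$ and define $F$ as in Lemma~\ref{lem:norm}. Then set $y=0$ and $t=1$.
\item Repeat the following $60p$ times. Draw $Z\sim\N(0,1)$, and write the gates of the transport circuit at time $t$ on the inputs $(y,Z)$ as terms $[t_i,u_i]$. Set
\[
y\leftarrow\Point\Big(y+\tfrac{\sqrt t}4\Big(Z+\sum_ib_i[t_i,u_i]\Big),\ \tfrac{\sqrt t}4\Big),\qquad t\leftarrow\tfrac78t .
\]
\item Return $z_*+\sqrt\eta\,(y+\sqrt t\,\xi)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:size}
Up to depth $2D$, an expression passed to $\Point$ at time $t$ (that is, $t_j$ within a body) has at most $\Lambda^2$ terms, and $\sum_i|c_i|\le\Lambda^2\sqrt t/\lambda$. A call has at most $\Lambda^{28}$ inner and $\Lambda^2$ outer children. Its noise level $s$ lies in $[s_0,Q]$, and
\begin{equation}\label{eq:theta}
\sum_{j,i}|b_{ji}|\le\theta(s):=\Lambda^3\lambda/s\le\Lambda^{-7},\qquad\theta(s)s^+\le s/\Lambda^2 .
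\end{equation}
The coefficient of $\xi$ in $\Point$ is at least $\sqrt t/6$, and $\tilde s\ge s/2$.
\end{lemma}

\subsection{Complexity analysis}

The following numbers will bound the error of a sketch, in units of $\Delta$. For a call $v$ with noise level $s_v$, put $E_{v,0}=d\lambda^{-3}$ and
\[
E_{v,k}=\max\Big\{\max_{v'\text{ inner child}}(\lambda E_{v',k-1})^\alpha,\ \max_{v'\text{ outer child}}2\theta(s_v)E_{v',k-1}\Big\}.
\]

\begin{lemma}\label{lem:depth}
There is a universal $C_2$ such that $E_{v,K}\le1$ for all $v$ when $K=K_1$, and also when $\alpha<1$, $m=40$ and $K=K_2$, where
\[
K_1=\Big\lceil C_2\log m\,\Big(1+\frac{\log d}{m\log\Lambda}\Big)\Big\rceil,\qquad K_2=\Big\lceil\frac{C_2(\log\log d)^2}{1-\alpha}\Big\rceil .
\]
\end{lemma}

We take $K=\min\{K_1,K_2\}$ in the second case and $K=K_1$ otherwise. In both cases $K\le D$.

\begin{proof}
The number $E_{v,K}$ is a maximum over descending paths of $K$ edges. Along a path, the edge maps are applied from bottom to top to $d\lambda^{-3}$. Each map is nondecreasing and sends $E$ to at most $\max\{1,E\}$. Going down an outer edge raises $s/\lambda\ge\Lambda^{10}$ to the power $3/2$, until $s$ reaches $Q$.

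After $\lceil\log_{3/2}m\rceil$ consecutive outer edges we have $s\ge1$, and so $2\theta(s)\le\sqrt\lambda$. An inner edge sends $E$ to at most $\max\{1,\lambda E\}$. Therefore every block of $\lceil\log_{3/2}m\rceil+1$ edges sends $E$ to at most $\max\{1,\sqrt\lambda E\}$. It suffices to have $6+\lceil2\log d/(m\log\Lambda)\rceil$ blocks. This proves the claim for $K_1$.

Now let $m=40$ and $\alpha<1$. Since $Q/\lambda\le\Lambda^{41}\sqrt d$, some $h\le C\log\log d$ consecutive outer edges bring $s$ to $Q$. Six further outer edges multiply $E$ by at most $(\sqrt\lambda/Q)^6\le\lambda^3/d$, which settles any path that contains such a run. On any other path, every block of $h+6$ edges contains an inner edge. After $j$ inner edges, $\log E\le\alpha^j\log(d\lambda^{-3})$. This is at most $\log(1/\lambda)$ once $j\ge\log(3+\log d)/(1-\alpha)$. One more inner edge then gives $E\le1$.
\end{proof}

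For the analysis we use a \emph{reference process} on the same randomness. It differs from the algorithm in three ways. The coins at depth $D$ are left as they fall. Calls at depths $D+1,\dots,D+K-1$ return $S+\tau\xi$. Calls at depth $D+K$ return $M_t(\bar u)+s\xi$.

For a call $v$ with input $u$, let $S_v(u)$ and $O_v(u)$ be the values of its body and of the call in the reference process. Let $S^k_v(u)$ and $O_v^k(u)$ be their sketches of order $k$.

\begin{lemma}\label{lem:stab}
Let $\operatorname{depth}(v)+k\le D+K$, and let $u,u'$ be inputs for $v$ at distance $\varrho$.

(a) Suppose all seeds of $v$ and of its descendants have norm at most $Q$. Then
\begin{align}
\|S_v(u)-S_v^k(u')\|&\le\Delta\big((1+\varrho)^\alpha+E_{v,k}\big)\qquad(k\ge1),\label{eq:stabS}\\
\|O_v(u)-O_v^k(u')\|&\le\Delta\big((1+\varrho)^\alpha+E_{v,k}\big)+\Lambda\tau_v .\label{eq:stabO}
\end{align}
Inequality \eqref{eq:stabS} needs no condition on the seed in step 2 of $\Mean$ at $v$.

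(b) Take two arbitrary families of seeds, with corresponding seeds at distance at most $\omega$. Then $O_v^k(u)$ computed with the first family and $O_v^k(u')$ computed with the second differ by at most $\Delta(1+\varrho)+4s_v\omega$.
\end{lemma}

\begin{proof}
(a) We first note that all calls and their sketches have norm at most $5Q^2$. This is clear at depth $D+K$ and for sketches of order zero. If it holds for the children, then each of $S_0$, $\sum\sigma W_j$, $\sum b_{ji}O_{ji}$ and $\tilde s\xi$ has norm at most $Q^2$, and step 2 of $\Mean$ adds less than $Q^2$. Since $5Q^2\le\Delta d\lambda^{-3}$, we obtain \eqref{eq:stabO} for $k=0$.

We now use induction from the deepest calls upward, for all $k$ at once. Let $k\ge1$, and let $E_{\rm in}$ and $E_{\rm out}$ be the maxima of $E_{v',k-1}$ over the inner and the outer children. Let $\varrho_j$ be the largest distance between corresponding stored vectors of the two runs before round $j$, so that $\varrho_0=\varrho$. By \eqref{eq:stabO}, corresponding inner calls in round $j$ differ by at most $2\Lambda^{33}\delta(1+\varrho_j)+\Delta E_{\rm in}$. Their total weight in $Y_j$ is at most $\Lambda^2/\lambda$. By \eqref{eq:uji}, each new stored vector is a convex combination of an old one and $Y_j$, plus a seed term common to both runs. Hence
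\[
1+\varrho_{j+1}\le(1+\lambda)(1+\varrho_j)+\Lambda^4\lambda^2E_{\rm in}.
\]
One more step of this recursion bounds the distance between the two versions of $X_0$. So all these distances are at most $\varrho_*$, where
\[
1+\varrho_*=2(1+\varrho)+\lambda E_{\rm in}.
\]
Now use \eqref{eq:F} for $F(X_0)$, Lemma~\ref{lem:shift}(b) for the rest of $S_0$, and \eqref{eq:stabO} for the outer children. With $\theta=\theta(s_v)\le\Lambda^{-7}$, we get
\begin{align*}
\|S_v(u)-S_v^k(u')\|&\le\delta(1+\varrho_*)^\alpha+8\sqrt p\Lambda\delta+\theta\big(\Delta(1+\varrho_*)^\alpha+\Delta E_{\rm out}+\Lambda^7\delta\big)\\
&\le(4+9\sqrt p\Lambda)\,\delta(1+\varrho)^\alpha+2\delta(\lambda E_{\rm in})^\alpha+\theta\Delta E_{\rm out}.
\end{align*}
The first term is at most $\Delta(1+\varrho)^\alpha$, and each of the other two is at most $\Delta E_{v,k}/2$. This proves \eqref{eq:stabS}.

If $v$ has depth at most $D$, take $u'=u$ and $k=K$. Lemma~\ref{lem:depth} gives
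\begin{equation}\label{eq:close}
\|S_v(u)-S_v^K(u)\|\le2\Delta .
\end{equation}
Therefore $\|O_v(u)-S_v(u)-\tau_v\xi\|\le2\Delta+8\sqrt p\,\tau_v\le\Lambda\tau_v$. At larger depths the left side is zero. Together with \eqref{eq:stabS}, this proves \eqref{eq:stabO}.

(b) We use induction on $k$. The recursion for the distances becomes $1+\varrho_{j+1}\le(1+\lambda)(1+\varrho_j)+(4\Lambda^{12}+2)\omega$. We may therefore take $1+\varrho_*=2(1+\varrho)+\Lambda^{13}\omega$. The two sketches differ by at most
\[
2\delta(1+\varrho_*)+(\Lambda\delta+J\sigma+4\theta s^++\tilde s+\tau)\,\omega .
\]
By \eqref{eq:theta}, this is at most $\Delta(1+\varrho)+4s_v\omega$.
\end{proof}

\begin{proposition}\label{prop:call}
A call $\Mean(t,u,s_0)$ of depth one makes at most $\Lambda^{CK}$ queries in expectation. Its output is within $2e^{-2D}$ of $\N(M_t(\bar u),s_0^2)$ in TV.
\end{proposition}

\begin{proof}
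\emph{Cost.} The expected number of children of a call whose coin shows heads is at most $\Lambda^{28}\Lambda^{-29}+\Lambda^2\Lambda^{-3}=2/\Lambda$. So at most two bodies are executed in expectation. Each makes $p+1$ queries and at most $\Lambda^{29}$ calls. Each call computes one sketch, with at most $\Lambda^{29K+1}$ queries. This gives the bound on the cost.

The algorithm agrees with the reference process unless all coins on some path from depth one to depth $D$ show heads. That event has probability at most $(2/\Lambda)^{D-1}\le e^{-2D}$.

\emph{Accuracy of the reference process.} The tree has at most $\Lambda^{60D}$ calls and seeds. Calls at depth $D+K$ are exact. The input of a child is independent of the randomness in that child's subtree. We may therefore replace the children of a call, one at a time, by exact Gaussian observations, at the price of the sum of their TV errors. We now bound the error that remains after this replacement.

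Every run of $\Point$ is now exact. Hence $Z_j=2(Y_j-\bar u_j)/\sqrt{t_j}$ and $W_j$ are independent standard Gaussians given the past. Let $G_{ji}=M_{t_{ji}}(\bar u_{ji})$. The last gate in round $j$ equals $M_{t_{j+1}}(\bar u_{j+1})$. Summing Proposition~\ref{prop:circ}(b) over $j$ gives
\[
M_{t_J}(\bar u_J)+\sum_j\Big(\sigma W_j+\sum_ib_{ji}G_{ji}\Big)=M_t(\bar u)+\sigma\sum_jW_j^*+{\rm err},\qquad\|{\rm err}\|_{L^2}\le Je^{-3p}.
\]
Each $W_j^*$ is standard Gaussian given the earlier rounds, so these vectors are independent.

Next consider step 3, conditionally on $y=\bar u_J$. We have $t_J\le e^{-8p}$. Let $\nu$ be $\N(y,t_J)$ conditioned on $\|x-y\|\le\frac12$. It is within $4dt_J$ of $\N(y,t_J)$ in TV. Since $g$ is $Q$-Lipschitz, $\nu$ is also within $CQ\sqrt{dt_J}$ of $P_{t_J,0}(y,\cdot)$. Hence
\[
\Big\|\int F\,d\nu-M_{t_J}(y)\Big\|\le CQ^2\sqrt{dt_J}\le\delta e^{-p}.
\]
If the $X_i$ are drawn from $\nu$, then $\|h_i\|\le2/\Lambda\le1/p$. Lemma~\ref{lem:shift}(c), applied conditionally on $X_0$, shows that $S_0$ is within $Ce^{-p}$ of $\N(M_{t_J}(y),\Lambda^2\delta^2)$.

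The independent noise $\tilde s\xi$ turns ${\rm err}$ into a TV error of at most $CJe^{-3p}/s_0\le e^{-p}$. Adding variances, we find that the body is within $Ce^{-p}$ of $\N(M_t(\bar u),s^2-\tau^2)$.

It remains to treat step 2 of $\Mean$ at depths at most $D$, for the actual reference body $S$. A seed has norm above $Q$ with probability at most $e^{-p}$. Thus \eqref{eq:close} holds outside an event of probability at most $\Lambda^{60D}e^{-p}$. When it holds, $\|h\|\le2\vartheta/\Lambda\le\vartheta/p$. By Lemma~\ref{lem:shift}(c), given the randomness of the body, the call is then within $Ce^{-p}$ of $\N(S,\tau^2)$.

Summing over the tree, the total error of the reference process is at most $C\Lambda^{120D}e^{-p}\le e^{-2D}$.
\end{proof}

\begin{proposition}\label{prop:rgo}
For every input $y$, the output law $\hat\pi_y$ of Algorithm~\ref{alg:rgo} satisfies
\[
R_\ell(\hat\pi_y\|\pi^{X|Y}(\cdot\mid y))\le\delta^3e^{-\ell}.
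\]
The expected number of queries is at most $\Lambda^{CK}+C\log(2+\|f'(y)\|/\sqrt L)$.
\end{proposition}

\begin{proof}
The cost follows from Lemma~\ref{lem:norm} and Proposition~\ref{prop:call}. For the accuracy, put $q=2\ell$. Consider one repetition of step 2, from the state $(y,t)$ with $t=r^2$, and condition on $Z$.

The new state is $T+\varsigma\xi$, where $\varsigma\ge r/6$ and $T$ is formed from the calls. Let $\rho_Z$ be its law. By Proposition~\ref{prop:call}, $T$ is within $2\Lambda^{27}e^{-2D}\le e^{-D}$ of $\N(y+r\hat X/4,\,t/16-\varsigma^2)$ in TV.

Every call is within $8\sqrt p\,\tau$ of its sketch of order $K$, and the calls have total weight at most $\Lambda r$. By Lemma~\ref{lem:stab}(b), any two realizations of $T$, with seed vectors $\boldsymbol\xi$ and $\boldsymbol\xi'$, differ by at most $4\Lambda rs_0(1+\|\boldsymbol\xi-\boldsymbol\xi'\|)$. So Lemma~\ref{lem:renyi} applies to $T/\varsigma$ with order $2q$. For $\nu_Z=\N(y+rX_{1/2}/4,\,t/16)$ it gives
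\[
\int\Big(\frac{d\rho_Z}{d\nu_Z}\Big)^{2q}d\nu_Z\le C^q\exp\big(9q^2\|\hat X-X_{1/2}\|^2\big).
\]
By Proposition~\ref{prop:circ}(a) and Gaussian concentration, the exponential has expectation at most $C$. Also $\E\,{\rm TV}(\rho_Z,\nu_Z)\le e^{-D}+Ce^{-3p}$.

The law $\nu_Z$ is that of the midpoint of a Brownian bridge of duration $t/4$ from $y$ to $y+\frac r2X_{1/2}$. Hence $\nu:=\E\nu_Z=P_{t,7t/8}(y,\cdot)$. Let $\psi=d(\E\rho_Z)/d\nu$. Joint convexity gives $\int\psi^{2q}d\nu\le C^q$ and $\int|\psi-1|\,d\nu\le Ce^{-D}$. By Cauchy--Schwarz,
\[
R_q(\E\rho_Z\|\nu)\le\int(\psi^q-1)\,d\nu\le q\int|\psi-1|\max\{\psi,1\}^{q-1}d\nu\le C^qe^{-D/2}.
\]

In step 3 we have $t\le e^{-8p}$. Since $g$ is $Q$-Lipschitz, Gaussian concentration of the norm gives
\[
R_q(\N(y,t)\|P_{t,0}(y,\cdot))\le2Q\sqrt{dt}+qQ^2t\le e^{-2p}.
\]
All these bounds are uniform in the state. By \eqref{eq:compose}, the final $y+\sqrt t\xi$ has $R_q$-divergence at most $60pC^qe^{-D/2}+e^{-2p}$ from $P_{1,0}(0,\cdot)$. Lemma~\ref{lem:norm} and \eqref{eq:tri} now bound the divergence in the statement by $e^{-D/3}\le\delta^3e^{-\ell}$.
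\end{proof}

We can now state the main result. Given an order $q$, an accuracy $\varepsilon\in(0,1)$, and a known bound $R_0\ge R_q(\rho_0\|\pi)$ for the initial law $\rho_0$, put
\begin{equation}\label{eq:ell}
\kappa=1+C_{\rm PI}L,\qquad\ell=2q+\log\frac{d\kappa(2+R_0)}\varepsilon .
\end{equation}

\begin{theorem}\label{thm:main}
Assume $\|f'(u)-f'(v)\|\le L_\alpha\|u-v\|^\alpha$ with $0\le\alpha<1$, and assume $\pi\propto e^{-f}$ satisfies PI. Let $q\ge2$. Run Algorithm~\ref{alg:asf} with Algorithm~\ref{alg:rgo} as its RGO, using \eqref{eq:par} with $m=40$. It produces a sample whose law $\rho$ satisfies $R_q(\rho\|\pi)\le\varepsilon$, with an expected total of at most
\[
\big(1+C_{\rm PI}L_\alpha^{2/(1+\alpha)}\big)\,(1+R_0)\;\ell^{\,C(\log\log d)^2/(1-\alpha)}
\]
subgradient queries. For $q=2$ it also satisfies $\chi^2(\rho\|\pi)\le\varepsilon$. If $q=O(\log d)$ and $\kappa,R_0,1/\varepsilon\le d^{O(1)}$, the last factor is $\exp(O((\log\log d)^3/(1-\alpha)))$.
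\end{theorem}

\begin{proof}
Let $A=q(1+C_{\rm PI}/\eta)\le Cq\kappa\delta^{-2}$ and $\zeta=\delta^3e^{-\ell}$. Then $A\zeta\le\varepsilon/10$, and Bernoulli's inequality gives $(1+\eta/C_{\rm PI})^{-1/q}\le1-1/A$.

Let $\rho_k$ be the law of $x_k$, and put $U_k=e^{R_q(\rho_k\|\pi)}-1$. Theorem~\ref{thm:fwd}, Proposition~\ref{prop:rgo} and \eqref{eq:compose} give $1+U_{k+1}\le e^\zeta(1+(1-1/A)U_k)$. Hence
\[
U_{k+1}\le\Big(1-\frac1{2A}\Big)U_k+2\zeta,\qquad\text{and so}\qquad U_k\le e^{-k/(2A)}U_0+4A\zeta .
\]
After $\lceil2A(R_0+\log(2/\varepsilon))\rceil$ iterations we have $U_k\le\varepsilon$. This proves both accuracy claims.

For every $k$ we also have $R_1(\rho_k\|\pi)\le R_0+1$. Lemma~\ref{lem:moment}, \eqref{eq:mod} and Jensen's inequality give $\E\log(2+\|f'(y_k)\|/\sqrt L)\le C\ell$. So the expected total number of queries is at most
\begin{equation}\label{eq:total}
\kappa(1+R_0)\,\Lambda^{6m+CK}.
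\end{equation}
For $m=40$ we have $\Lambda\le\ell^C$ and $K\le K_2$, which gives the stated bound.
\end{proof}

\section{Proximal sampling for composite potentials}\label{sec:comp}

Section~\ref{sec:semi} used only \eqref{eq:mod}, so it applies to any number of components. The choice $K=K_1$ also allows smooth components, and it makes the power of $\ell$ independent of $d$. Define
\[
\Gamma=\min\Big\{\ell^{\,C(\log\log d)^2/(1-\alpha)},\ \min_{m\ge40}d^{\,C(\log m)/m}(m\ell)^{Cm}\Big\},
\]
where the first entry is omitted when $\alpha=1$. For every fixed $\nu>0$, a large enough $m$ gives $\Gamma\le d^\nu\ell^{O_\nu(1)}$.

\begin{theorem}\label{thm:comp}
Assume \eqref{eq:semi}. With a suitable $m$, Algorithm~\ref{alg:asf} with Algorithm~\ref{alg:rgo} as its RGO achieves $R_q(\rho\|\pi)\le\varepsilon$ within the following expected numbers of subgradient queries.

(a) Under PI and for $q\ge2$, at most $(1+C_{\rm PI}L)(1+R_0)\,\Gamma$.

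(b) Under LSI and for $q\ge1$, at most $(1+C_{\rm LSI}L)\,\Gamma$. Here $C_{\rm LSI}$ replaces $C_{\rm PI}$ in \eqref{eq:ell}.
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:total} holds for every $n$, $\alpha$ and $m$. We have $\Lambda\le(m\ell)^C$ and $\Lambda^{K_1}\le\Lambda^{C\log m}d^{C(\log m)/m}$. This gives (a).

For (b), define $A$ with $C_{\rm LSI}$ in place of $C_{\rm PI}$. Theorem~\ref{thm:fwd} and \eqref{eq:compose} give $R_q(\rho_{k+1}\|\pi)\le(1-1/A)R_q(\rho_k\|\pi)+\zeta$. So $\lceil A\log(2(1+R_0)/\varepsilon)\rceil$ iterations suffice. The cost of an iteration is bounded as before.
\end{proof}

\begin{remark}
LSI forces quadratic growth of $f$, so in (b) some $\alpha_i$ equals one. Suppose, however, that $f=\frac\mu2\|x\|^2+f_0$ with $\mu>0$ known. Then $\alpha$ in $\Gamma$ may be taken to be the largest exponent of $f_0$, with the quadratic still counted in $L$. Indeed, in the proof of Lemma~\ref{lem:norm} we can move $\mu\eta\|x\|^2/2$ from $g_0$ to the Gaussian factor and rescale by $\sqrt{1+\mu\eta}$. The bounds \eqref{eq:F0} then hold with the exponent of $f_0$.

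For example, let $f=\frac12\|x\|^2+f_0$, where $f_0$ is convex, $f_0'(0)=0$ and $\|f_0'(u)-f_0'(v)\|\le\|u-v\|^\alpha$. Here $C_{\rm LSI}\le1$ and $R_1(\N(0,1)\|\pi)\le d$. For each fixed $\alpha<1$, TV error $1/10$ is reached with $\exp(O((\log\log d)^3))$ expected queries. For $\alpha=1$, every algorithm needs $\exp(c\sqrt{\log d/\log\log d})$ expected queries in the worst case \cite[Theorem 1]{ZW}. So the bound cannot be extended to $\alpha=1$.
\end{remark}

\section{Conclusions}

For every H\"older exponent strictly between zero and one, we have replaced the power of $d$ in the query bound for the proximal sampler by a quasi-polylogarithmic factor. The assumptions and the error metrics are those of \cite{LC}. The result has three limitations. The universal constants are very large, so the algorithm is of theoretical interest. The dependence on the R\'enyi order is worse than the linear dependence in \cite{LC}. For smooth potentials at constant TV error, the upper bound of \cite{ZW} is slightly smaller than that of Theorem~\ref{thm:comp}. We do not know whether a polylogarithmic factor is possible for $0<\alpha<1$.

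\appendix
\section{Technical results}\label{app:tech}

The first lemma is Maurey's argument \cite{Mau}, applied to an approximately convex potential.

\begin{lemma}\label{lem:conc}
Let $\mu\propto e^{-U}$, where $U-\frac12\|\cdot\|^2$ is locally Lipschitz and has an almost-everywhere gradient $G$ with $\|G(x)-G(x')\|\le\frac18(1+\|x-x'\|)$. Then every set $A$ of positive measure satisfies
\[
\int e^{\dist(x,A)^2/8}d\mu\le e/\mu(A).
\]
Consequently, $\operatorname{Var}_\mu\psi\le C$ whenever $|\psi(x)-\psi(x')|\le1+\|x-x'\|$ for all $x,x'$.
\end{lemma}

\begin{proof}
Let $s=\|x-x'\|$. Integrating the gradient along almost every segment, and then using continuity, gives
\[
U(x)+U(x')-2U\big(\tfrac{x+x'}2\big)\ge\frac{s^2}4-\frac{s(1+s)}{16}\ge\frac{s^2}8-1 .
\]
Apply the Pr\'ekopa--Leindler inequality to $e^{-U+\dist(\cdot,A)^2/8-1}$, $1_Ae^{-U}$ and $e^{-U}$. For the variance, take for $A$ the sets where $\psi$ is at most, and at least, its median.
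\end{proof}

\begin{lemma}\label{lem:renyi}
Let $q\ge2$. Let $T\in\R^d$ be a function of a finite-dimensional standard Gaussian vector $\boldsymbol\xi$ and of independent auxiliary randomness. Suppose that any two realizations satisfy $\|T-T'\|\le\epsilon(1+\|\boldsymbol\xi-\boldsymbol\xi'\|)$, where $16q\epsilon^2\le1$. Suppose also that $T$ is within $\frac14$ of $\N(v,s^2)$ in TV. Let $\rho$ be the law of $T+Z$, with $Z$ an independent standard Gaussian, and let $\nu=\N(v',1+s^2)$. Then
\[
\|d\rho/d\nu\|_{L^q(\nu)}\le Ce^{q\|v-v'\|^2}.
\]
\end{lemma}

\begin{proof}
Let $q'=q/(q-1)$, and let $\psi\ge0$ satisfy $\int\psi^{q'}d\nu=1$. Put
\[
A=\{z:\E\psi^{q'}(z+v'-v+Z)\le4\}.
\]
Markov's inequality gives $\N(v,s^2)(A)\ge\frac34$, so $\Pr(T\in A)\ge\frac12$. Hence, for some value of the auxiliary randomness, the set $\Omega=\{\boldsymbol\xi:T\in A\}$ has Gaussian measure at least $\frac12$. Every realization then satisfies $\dist(T,A)\le\epsilon(1+\dist(\boldsymbol\xi,\Omega))$. Lemma~\ref{lem:conc} with $G=0$ gives $\E e^{q\dist(T,A)^2}\le C$.

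A change of measure and H\"older's inequality give
\[
\E\psi(x+Z)\le\big(\E\psi^{q'}(x'+Z)\big)^{1/q'}e^{(q-1)\|x-x'\|^2/2}.
\]
Take $x=T$ and optimize over $x'\in A+v'-v$. This yields $\int\psi\,d\rho\le4\,\E e^{q\dist(T,A)^2+q\|v-v'\|^2}$. The claim follows by duality.
\end{proof}

\begin{lemma}\label{lem:moment}
Every law $\rho$ satisfies $\E_\rho\|f'\|\le\sqrt{Ld}\,(R_1(\rho\|\pi)+\log(9d))$.
\end{lemma}

\begin{proof}
If $\|v\|=L^{-1/2}$, then \eqref{eq:mod} gives $f(x+v)\le f(x)+\inner{f'(x)}v+\frac32$. Integrating $e^{-f(x+v)}$ over $x$ yields $\E_\pi e^{-\inner{f'}v}\le e^{3/2}$. Summing over the $2d$ signed coordinate directions gives $\E_\pi e^{\|f'\|_\infty/\sqrt L}\le9d$. Now apply the variational formula for the KL divergence.
\end{proof}

\section{Deferred proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:norm}}

Let $\delta_0=c_0\delta$. Iterate $z_{k+1}=y-\eta f'(z_k)$ from $z_0=y$. The residuals $\varrho_k=\|z_k-z_{k+1}\|/\sqrt\eta$ satisfy $\varrho_0=\delta_0\|f'(y)\|/\sqrt L$ and, by \eqref{eq:mod}, $\varrho_{k+1}\le\delta_0(1+\varrho_k)$. So $\varrho_k\le2\delta_0$ within the stated number of queries. Let $z_*$ be this $z_k$, and put
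\[
g_0(x)=f(z_*+\sqrt\eta x)+\frac{\inner{z_*-y}x}{\sqrt\eta},\qquad F_0(x)=\sqrt\eta f'(z_*+\sqrt\eta x)+\frac{z_*-y}{\sqrt\eta}.
\]
In the variable $x$, the RGO law is $\mu_0\propto e^{-g_0-\|x\|^2/2}$, and
\begin{equation}\label{eq:F0}
\|F_0(0)\|\le2\delta_0,\qquad\|F_0(u)-F_0(v)\|\le\delta_0(1+\|u-v\|)^\alpha .
\end{equation}

Define $\Pi(x)=x$ for $\|x\|\le Q$, and $\Pi(x)=(2Q-Q^2/\|x\|)\,x/\|x\|$ otherwise. This is a $C^1$ diffeomorphism onto the open ball of radius $2Q$. Its Jacobian is symmetric, has norm at most one, and satisfies
\[
\|\nabla\Pi(u)-\nabla\Pi(v)\|\le C\min\{1,\|u-v\|/Q\}\le C(\|u-v\|/Q)^\alpha .
\]
Put $g=g_0\circ\Pi$ and $F=\nabla\Pi\,(F_0\circ\Pi)$. On the range of $\Pi$ we have $\|F_0\|\le5\delta_0Q^\alpha$. So \eqref{eq:F} holds if $c_0$ is small enough.

We have $|g-g_0|\le C\delta\|x\|^21_{\|x\|>Q}$. Integration by parts gives $\E_{\mu_0}\inner x{x+F_0}=d$, and hence $\E_{\mu_0}\|x\|^2\le2d$. Apply Lemma~\ref{lem:conc} to the ball of radius $2\sqrt d$. It gives
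\[
\int_{\|x\|>Q}e^{\|x\|^2/64}d\mu_0\le Ce^{-Q^2/64}\le Ce^{-p/4}.
\]
Therefore $\E_{\mu_0}e^{k(g_0-g)}$ is within $Ce^{-p/4}$ of one, both for $k=1$ and for $k=2\ell$. The R\'enyi bound follows. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

For $X\sim P_{t,0}(y,\cdot)$ we have $\nabla M_t(y)=t^{-1}\operatorname{Cov}(F(X),X)$. Lemma~\ref{lem:conc} applies to the law of $(X-y)/\sqrt t$. For unit vectors $v$ it gives $\operatorname{Var}\inner v{F(X)}\le C\delta^2$ and $\operatorname{Var}\inner vX\le Ct$. This proves the case $k=2$.

For higher orders, let $b=\sqrt{t/2}$ and $\psi(x)=M_{t/2}(y+bx)$, and let $\nu\propto\exp(-\frac12\|x\|^2-V_{t/2}(y+bx))$. By the case $k=2$, the map $\psi$ is $C\delta$-Lipschitz and $\nu$ is $\frac12$-strongly log-concave. So $\nu$ has Poincar\'e constant at most $2$. All expectations below are under $\nu$. Put $e_z(x)=e^{\inner zx}/\E e^{\inner z\cdot}$. The semigroup property gives
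\[
\bar\psi(z):=\E[\psi e_z]=M_t(y+bz).
\]

Let $A_i(x)$ and $B_i(x)$ be the Taylor coefficients of degree $i$ in $z$ of $e_z$ and of $(\psi-\bar\psi(z))e_z$. They are tensors of orders $i$ and $i+1$, symmetric in the $z$-indices. All have mean zero, except $A_0=1$. Let $\mathsf a_i$ and $\mathsf b_i$ be the suprema of $\|\inner{A_i}S\|_{L^2}$ and $\|\inner{B_i}S\|_{L^2}$ over tensors $S$ of Euclidean norm one. We have
\[
\partial_{x_j}e_z=z_je_z,\qquad\partial_{x_j}\big[(\psi-\bar\psi(z))e_z\big]=(\partial_j\psi)e_z+z_j(\psi-\bar\psi(z))e_z .
\]
Comparing coefficients and applying the Poincar\'e inequality gives
\[
\mathsf a_i\le\sqrt2\,\mathsf a_{i-1},\qquad\mathsf b_i\le\sqrt2\,(C\delta\,\mathsf a_i+\mathsf b_{i-1}),
\]
where $\mathsf a_0=1$ and $\mathsf b_{-1}=0$. Thus $\mathsf a_i\le2^i$ and $\mathsf b_i\le C\delta2^i$.

Now expand both sides of
\[
\bar\psi(z+z')-\bar\psi(z)=\frac{\E[(\psi-\bar\psi(z))e_ze_{z'}]}{\E[e_ze_{z'}]}
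\]
as formal power series in $(z,z')$. View each coefficient as an operator from its $z'$-indices to its other indices. The numerator has coefficients $\E[B_i\otimes A_j]$ for $i\ge0$, $j\ge1$, with norms at most $C\delta2^{i+j}$. The denominator is one plus a series with coefficients $\E[A_i\otimes A_j]$ for $i,j\ge1$, with norms at most $2^{i+j}$.

Operator norms multiply under tensor products. They do not increase under symmetrization within the input indices or within the output indices. Since $\sum_{i,j\ge1}(2/8)^{i+j}=\frac19$, the geometric series for the reciprocal shows that the $(i,j)$ coefficient of the quotient has norm at most $C\delta8^{i+j}$. For $j\ge1$ this coefficient is $b^{i+j}\nabla^{i+j+1}V_t(y)/(i!\,j!)$, viewed as a map from $j$ indices to $i+1$ indices. This covers every map in the definition of $\|\cdot\|_\star$. \qed

\subsection{Proof of Lemma \ref{lem:flow}}

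\emph{Identities.} We have $\nabla_xT_k=aT_{k+1}$. By Lemma~\ref{lem:reg}, there is a universal $C_*\ge1$ with $\|T_k\|_\star\le\delta C_*^kk!$ for $k\ge2$. So the vector field $B$ of \eqref{eq:flow} is smooth with linear growth, and the flow exists. All functions below are smooth with polynomial growth, which justifies the integrations by parts.

Write $\nu_a=e^{-U}$. By the semigroup property, the normalizing constant of $\nu_a$ does not depend on $a$. The equation $\partial_tV=\frac12\operatorname{tr}\nabla^2V-\frac12\|\nabla V\|^2$ then gives $\partial_aU=r\nabla_x^*\phi$. Also $\nabla_x^*(Hw)=\inner w{\nabla_x^*H}=\nabla_w^*(\nabla_x^*H)$. Hence $\nabla^*B=-\partial_aU$, which is the continuity equation for $\nu_a$. Equivalently, $\D U=\operatorname{div}B$, where $\D=\D_\beta$.

Differentiating the equation for $V$ a total of $k$ times in space gives
\[
\partial_aT_k=-a\operatorname{tr}T_{k+2}+T_{k+1}\cdot(x+2ra\phi)+ra\sum_{S}T_{|S|+1}\cdot T_{k-|S|+1}.
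\]
Here a dot contracts one index. The sum is over the nonempty proper subsets $S$ of the $k$ free indices, and $S$ is carried by the first factor. Adding $B\cdot\nabla T_k$, we obtain
\begin{equation}\label{eq:DT}
\D T_k=\nabla_x^*T_{k+1}+ra\sum_ST_{|S|+1}\cdot T_{k-|S|+1}+\beta a\nabla_w^*(T_{k+1}\cdot T_2).
\end{equation}
The case $k=1$ is \eqref{eq:Dphi}.

Let $\partial_i^*=-\partial_i+\partial_iU$, where $i$ ranges over the $2d$ coordinates. From $\D U=\operatorname{div}B$ we get
\begin{equation}\label{eq:comm}
[\D,\partial_i]=-\sum_j(\partial_iB_j)\,\partial_j,\qquad[\D,\partial_i^*]=-\sum_j\partial_j^*\circ(\partial_iB_j).
\end{equation}
The nonzero blocks of the Jacobian of $B$ are
\begin{equation}\label{eq:jac}
-raH+\beta a\nabla_w^*T_3,\qquad\beta H,\qquad-\beta\big(a\nabla_x^*T_3+H+ra^2H^2\big).
\end{equation}

\emph{Words.} A tensor \emph{acts properly} on a tensor field if some of its indices, the inputs, are contracted with indices of the field, the others, the outputs, stay free, and both groups are nonempty. Put $\bar T_k=T_k/(\delta C_*^kk!)$. A \emph{letter} is either one of $\nabla_x,\nabla_w,\nabla_x^*,\nabla_w^*$, each of size one, or a proper action of some $\bar T_k$ with $k\ge2$, of size $k$. A \emph{word} is a composition of letters and index permutations. Its size is the sum of the sizes of its letters. We use two rules.

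First, a proper action of $\bar T_i\cdot\bar T_j$, with $i,j\ge2$, is a word of size $i+j$. Indeed, both factors have free indices, and both inputs and outputs occur. So one factor carries an input and the other carries an output. Apply the former first, with the shared index as an output. Then apply the latter, with the shared index as an input.

Second, for either variable,
\[
(\nabla^*S)\psi=\nabla^*(S\psi)+S\cdot\nabla\psi .
\]
If $\nabla^*S$ acts properly, then so does $S$ in both terms on the right.

Apply these rules to \eqref{eq:DT}, \eqref{eq:comm} and \eqref{eq:jac}. Use $|\beta|\delta\le1$ and
\[
\sum_j\binom kj\frac{(j+1)!\,(k-j+1)!}{k!}\le Ck^3 .
\]
We find that the commutator of $\D$ with a letter of size $k$ is a linear combination of words of size at most $k+4$, each multiplied by $1$, $a$ or $a^2$. The absolute values of the coefficients sum to at most $Ck^3$.

Let $I$ be the constant identity matrix, so that $\D I=0$. Then
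\[
\nabla_x^*H=\nabla_x^*(T_2I),\qquad Hw=\nabla_w^*(T_2I),\qquad H^2w=\nabla_w^*(T_2T_2I).
\]
So $\D\phi$, $\D w$ and $\D x+r\phi$ are combinations, with bounded coefficients, of words of size at most five applied to $I$. Now apply $\D^{j-1}$ to any of them. By induction, the result is a combination of words of size at most $5j$ applied to $I$, multiplied by powers $a^i$ with $i\le2j$. The absolute values of the coefficients sum to at most $(Cj)^{3j}$.

\emph{The norm of a word.} Fix a size $N$ and let $\Omega=2C_*N^2$. For $0\le j\le N$, define
\[
\|\psi\|_j=\max_{i\le j}\Omega^{-i}\|\nabla^i\psi\|_{L^2(\nu_a)},\qquad\nabla=(\nabla_x,\nabla_w),
\]
with Euclidean norms on tensors. For $k,l\le N$ we have $\|\nabla_x^l\bar T_k\|_\star\le(2C_*N)^l$. By the Leibniz rule, a proper action of $\bar T_k$ multiplies $\|\cdot\|_j$ by at most $(1+1/N)^N\le e$. Clearly $\|\nabla\psi\|_j\le\Omega\|\psi\|_{j+1}$.

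Since $\nabla^2U\preceq2I$, integration by parts gives $\|\nabla^*\psi\|_{L^2}^2\le\|\nabla\psi\|_{L^2}^2+2\|\psi\|_{L^2}^2$. The difference $\nabla^i\nabla^*\psi-\nabla^*\nabla^i\psi$ consists, for each $l\ge1$, of $\binom il$ proper actions of $\nabla^{l+1}U$ on $\nabla^{i-l}\psi$. Moreover $\|\nabla^{l+1}U\|_\star\le2(2C_*N)^l$. Hence $\|\nabla^*\psi\|_j\le C\Omega\|\psi\|_{j+1}$.

A word of size $N$ applied to $I$ therefore has $L^2$ norm at most $(CN^2)^N\sqrt d$. Together with $\|\phi\|\le Q$, this proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:circ}}

In this proof $C$ does not depend on $C_0$. The \emph{weight} of a linear combination of gates is the sum of the absolute values of its coefficients. Replacing $(x,w)$ by $(x,w)$ plus a combination of gates preserves the form of a circuit. It increases each $\sum_k|c_{ik}|$ by at most the weight of that combination.

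\emph{Interpolation.} Divide $[0,\frac12]$ into intervals of length $h=\frac12p^{-C_3}$. On each interval, interpolate at $p$ Chebyshev nodes. Denote all the nodes by $\mathsf t_j$ and their cardinal functions by $l_j$. Then $|l_j|\le2$, and Markov's polynomial inequality gives $|l_j'|\le4p^2/h$.

Consider an $L^2$-valued curve whose $p$-th derivative is bounded by $(Cp)^{Cp}Q$. By Rolle's theorem, applied to its scalar projections, the errors of the interpolant and of its derivative are at most $h^{p-1}(Cp)^{Cp}Q$. For a large universal integer $C_3$, this is at most $\epsilon_0:=Qe^{-10p}$. By Lemma~\ref{lem:flow}, this bound applies to $B$ and to $\phi$ along any trajectory with marginals $\nu_a$.

\emph{Basic step.} Suppose that for each $a$ the field $B(a,\cdot)$ is within $\epsilon$, in $L^2(\nu_a)$, of a combination $\hat B_a$ of gates. Suppose that $\hat B_a$ uses at most $p^C$ gates and has weight at most $\varpi\le p^C/\lambda$. Fix $a_0$, let $z\sim\nu_{a_0}$, and let $z_a$ be the trajectory through $z$ at time $a_0$. Define
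\[
\hat z_a^{\,0}=z,\qquad\hat z_a^{\,k+1}=z+\sum_j\Big(\int_{a_0}^al_j\Big)\hat B_{\mathsf t_j}(\hat z^{\,k}_{\mathsf t_j}).
\]
We have $\sum_j|\int_{a_0}^al_j|\le p$, and $\hat B_a$ is $C\delta\varpi$-Lipschitz. So the errors $\varrho_k=\sup_a\|\hat z_a^{\,k}-z_a\|_{L^2}$ satisfy
\[
\varrho_0\le CQ,\qquad\varrho_{k+1}\le e^{-10}\varrho_k+p\epsilon+\epsilon_0 .
\]
After $p$ iterations we have two approximations. Both use at most $p^C$ gates and have error at most $p^C(\epsilon+\epsilon_0)$.
\begin{itemize}
\item The increment $\hat z_a^{\,p}-z$ approximates $z_a-z$ and has weight at most $p\varpi$.
\item The sum $\sum_jl_j'(a_0)\,\phi(\mathsf t_j,\hat z^{\,p}_{\mathsf t_j})$, over the nodes of an interval containing $a_0$, approximates $\D_\beta\phi(a_0,z)$ and has weight at most $p^C$.
\end{itemize}

\emph{The flow with $\beta=0$.} Here $B=(-r\phi,0)$ consists of one gate, so $\epsilon=0$. The basic step gives the transport circuit. The Lipschitz claim in (a) holds because $X_{1/2}-Z$ is $C\delta$-Lipschitz, by Gr\"onwall's inequality. The basic step also approximates $\D_0\phi=\nabla_x^*H$.

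\emph{The product $Hw$.} At time zero, $\D_0\phi=\sqrt t\,\nabla M_t(y)\,x$. Apply the last approximation at time zero, with center $y+rax$, time parameter $t(1-a^2)$ and Gaussian input $w$. It approximates $\sqrt{1-a^2}\,H(a,x)w$, with an error bound that is uniform in $x$. It uses only nodes $\mathsf t_j\le h$. Its gates therefore have the required form, with $a_i=a$ and $a_i'=\mathsf t_j\sqrt{1-a^2}\le1/p$.

\emph{General $\beta$.} For $|\beta|\le1/\lambda$ we now have $\hat B_a$ with weight at most $p^C/\lambda$ and error at most $p^C\epsilon_0/\lambda$. So the basic step applies. By \eqref{eq:Dphi},
\[
aH^2w=\lambda(\D_{1/\lambda}\phi-\D_0\phi).
\]
Thus $aH^2w$ has an approximation with weight at most $p^C\lambda$ and error at most $p^C\epsilon_0$.

Finally take $\beta=-1/\sigma$ and $a_0=0$. In \eqref{eq:center}, replace the integral by the quadrature with weights $\int_0^{1/2}l_j$. Evaluate the approximation of $aH^2w$ at the points $\hat z^{\,p}_{\mathsf t_j}$, and let $G_{\rm last}=\phi(\frac12,\hat z^{\,p}_{1/2})$. The resulting weights satisfy $\sum|b_i|\le p^C\lambda/\sigma$.

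The integrand $\frac a\sigma H^2W_a$ equals $\frac d{da}(\sigma W_a-\phi)$. So the quadrature error is at most $(1+\sigma)\epsilon_0$. The total error is at most $p^CQ\epsilon_0/\lambda\le e^{-3p}$.

The constructions are nested a bounded number of times. So the number of gates is at most $p^C$, and $\sum_k|c_{ik}|\le p^C/\lambda$ for every gate. Choose $C_0$ larger than all these exponents. \qed

\subsection{Proof of Lemma \ref{lem:size}}

Call a term $[t,u]$ \emph{$k$-bounded} if $u$ has at most $k\Lambda$ terms and
\[
\sum_i|c_i|\le2k(1+1/p)^k\Lambda\sqrt t/\lambda .
\]
We claim that the input of a call at depth $k$, and every term nested in it, is $k$-bounded. For $k=1$ this follows from the definition of a circuit.

Since $(1-2a_i)^2\le1-a_i^2$ and $a_i'\le1/p$, we have
\[
(1-2a_i)\sqrt{t_j/t_{ji}}\le1+1/p,\qquad\sqrt{t_j/t_{ji}}\le2 .
\]
So by \eqref{eq:uji}, if $[t_j,u_j]$ is $k$-bounded, then every $[t_{ji},u_{ji}]$ is $(k+1)$-bounded. For the last gate $1-2a_i=0$, so $[t_{j+1},u_{j+1}]$ is even $1$-bounded. The claim follows by induction. For $k\le2D+1$ it gives the stated bounds on expressions. For the expression in Algorithm~\ref{alg:rgo}, they follow from Proposition~\ref{prop:circ}(a).

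A body makes at most $(J+p+1)\Lambda^{27}\le\Lambda^{28}$ inner calls and at most $J\Lambda\le\Lambda^2$ outer calls. Since $s\le s^+\le Q$, all noise levels lie in $[s_0,Q]$. Proposition~\ref{prop:circ}(b) gives $\sum|b_{ji}|\le J\Lambda^2\lambda/s\le\theta(s)$. Also $\theta(s)s^+\le\Lambda^3s\sqrt{\lambda/s}\le s/\Lambda^2$.

In $\Point$ we have $\varsigma^2\ge t/16$, while the subtracted variance is at most $t/\Lambda$. In $\Body$ each of the four subtracted variances is at most $s^2/\Lambda$. This gives the last two claims. \qed

\end{document}
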